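# Static Imitation and In Situ Certification of Lindbladian Dissipation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lindbladian learning protocols return a dissipator under the promise that the device is Markovian. A device whose Hamiltonian is constant within each run but varies between runs also decoheres on average, although pulses can undo its noise. We ask whether in situ experiments, which apply no pulses, can tell the two apart. We determine exactly which Lindbladians are averages of static Hamiltonians, and we give a product-state test for every sparse Lindbladian other than pure dephasing. Our main result concerns local Pauli noise on $n$ qubits, such as independent depolarizing noise. It is reproduced by a random time-independent Hamiltonian on the same $n$ qubits, up to diamond distance $O(n^{-1/14}\log n)$ at all times. Such noise can be learned from $O(\log n)$ queries, but certifying it in situ takes $n^{\Theta(1)}$ queries. One layer of Pauli pulses reduces the cost to a constant.

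## I. Introduction

A noise model helps decide how errors should be treated. Slow fluctuations of a Hamiltonian can be removed by dynamical decoupling [7], whereas Markovian Pauli noise is unaffected by Pauli pulses. It therefore matters which of the two a fitted dissipator represents.

Ivashkov et al. [1] showed how to learn a sparse Lindbladian of unknown structure *in situ*, that is, with no control during the evolution. They recognize dissipative terms by the linear growth of Pauli error rates. Later work improved the cost and removed the sparsity assumption [2, 3]. For local generators of bounded degree, $O(\log n)$ queries suffice at constant accuracy [4–6]. All these protocols assume that the dynamics is generated by a Lindbladian, as does the dissipation test of Cai [11].

The simplest alternative is a *static ensemble*. Each run draws a fresh time-independent $n$-qubit Hamiltonian $H$ from a fixed distribution, so the observed channel is

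$$\Phi_t(\rho)=\mathbb E_H\, e^{-itH}\rho\, e^{itH}. \tag{1}$$

Can in situ data establish that a learned dissipator does not come from such an ensemble? In keeping with the ansatz-free setting, we assume nothing about the distribution of $H$.

Kropf, Gneiting and Buchleitner [8] derived master equations for (1), including the dephasing semigroup produced by Cauchy disorder. Chen et al. [9] proposed the absence of a representation (1) as a definition of nonclassical dynamics. They gave a unital non-Markovian example and asked for a simpler test in the unital case. Montañà-López et al. [10] learn local Gaussian ensembles, and use a mid-evolution gate layer to learn bath correlations. If an infinite-dimensional bath is allowed, every Lindbladian has a dilation that can be decoupled [12]. Equation (1) allows no bath, and the many-body question for it does not appear to have been studied.

We show that a large system can serve as its own bath. With a suitable random Hamiltonian, the channel on *all* $n$ qubits is close to Markovian noise at every time. Conservation of energy always leaves a detectable trace, but detecting it takes exponentially more queries than learning the generator.

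## II. Overview of Results

Write

$$\mathcal L(\rho)=G\rho+\rho G^\dagger+\sum_jL_j\rho L_j^\dagger,\qquad G=-iH_0-\tfrac12\sum_jL_j^\dagger L_j,$$

with $H_0$ and the $L_j$ traceless. As in [1], $\mathcal L$ is *$M$-sparse* if it has at most $M$ nonzero Hamiltonian and dissipator coefficients in the Pauli basis, each of modulus at most one.

*Pauli noise* is a generator

$$\mathcal L(\rho)=\sum_{P\in S}\gamma_P(P\rho P-\rho),\qquad \Gamma:=\sum_{P\in S}\gamma_P, \tag{2}$$

where $S$ is a nonempty set of nonidentity Pauli strings and $\gamma_P>0$. We call it *local Pauli noise* if:

- $S$ contains all $3n$ single-qubit Paulis;
- every rate lies in $[\eta,1]$;
- the support of each $P\in S$ overlaps that of at most $\mathfrak d$ others.

Here $\eta>0$ and the dual-graph degree $\mathfrak d$ are constants. This class includes independent depolarizing noise, and the sparse Pauli–Lindblad models of [13] on bounded-degree graphs with rates in this range.

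**Problem 1 (Certification).** Given $\mathcal L$, and a device that implements either $e^{t\mathcal L}$ or some static ensemble, decide which, with success probability at least $2/3$. An in situ query is one uninterrupted evolution for a chosen time.

**Exact imitation.** The problem has no in situ solution when the two possibilities coincide. Theorem 1 lists all such generators.

> **Result 1.** A Lindbladian semigroup is a static ensemble exactly when it is the dephasing produced by commuting Hamiltonians whose eigenvalues have a strictly 1-stable joint law. For Pauli noise, this holds exactly when the jumps commute.

**Certification in situ.** Let $\langle A,B\rangle=2^{-n}\operatorname{tr}(A^\dagger B)$ and define

$$\nu:=\max_{B\ \mathrm{Pauli}}\Big(|\langle B,\mathcal L^\dagger(G)\rangle|^2+\sum_j|\langle B,\mathcal L^\dagger(L_j)\rangle|^2\Big). \tag{3}$$

This measures how fast the generator moves its own operators. It vanishes only for pure dephasing (Lemma 2). Two anticommuting jumps in (2), with rates at least $\eta$, give $\nu\ge4\eta^3$.

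> **Result 2.** An $M$-sparse Lindbladian with $\nu>0$ can be certified in situ with $\widetilde O(M^8/\nu^2)$ queries, using product Pauli preparations and measurements. For local Pauli noise, $O(n\log n)$ queries suffice.

**Approximate imitation.** Our main result shows that a polynomial cost is unavoidable.

> **Result 3.** For every local Pauli noise on $n$ qubits, there is a static ensemble on the same qubits with
> $$\sup_{t\ge0}\|\Phi_t-e^{t\mathcal L}\|_\diamond=O(n^{-1/14}\log n).$$
> Certification in situ therefore needs $\Omega(n^{1/14}/\log n)$ queries, even with adaptivity, ancillas and quantum memory.

**One pulse layer.** The obstruction is specific to the in situ setting.

> **Result 4.** Pauli noise whose jumps have weight at most $k$ can be certified with $2^{O(k)}$ product experiments, if one layer of Pauli gates may be applied halfway through the evolution.

For local Pauli noise, the costs compare as follows.

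| Task | Queries |
|---|---|
| Learning in situ at constant accuracy [4] | $O(\log n)$ |
| Certifying in situ | $\Omega(n^{1/14}/\log n)$ and $O(n\log n)$ |
| Certifying with one pulse layer | $O(1)$ |

## III. Certification from Pauli error rates

Conserved quantities prevent autocorrelations from decaying completely. This is Mazur's inequality [14]. Energy conservation has also been used to distinguish local Hamiltonian dynamics from random unitaries [15]. In our setting $H$ is unknown, may be nonlocal, and need not have a finite mean.

We therefore use the bounded conserved quantity $e^{-isH}$. The mean squared moduli of its Pauli coefficients are exactly the Pauli error rates $\chi_P(s)$. If $\lambda_P(t)$ denotes the Pauli fidelity, every static ensemble satisfies

$$\mathbb E\,\lambda_P(|t-t'|)\ \ge\ \chi_P(s) \tag{4}$$

for all $s$ and all independent, identically distributed times $t,t'$. An error that occurs at one time must remain partly conserved at late times. Local Pauli noise violates (4) by order $1/n$ for each single-qubit $P$.

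Short-time data alone cannot suffice. Remark 1 gives a static ensemble that agrees exactly with depolarizing noise at every time queried by the algorithm of [1].

## IV. Imitating local Pauli noise

Time-dependent noise can be made autonomous by adding a clock [16]. Here the clock must be built from $O(\log n)$ of the system's own qubits, chosen at random, and its motion appears as extra errors. These are concealed only once many legitimate errors have occurred. The earliest errors must therefore have another source.

We split the noise in two. The clock drives smooth rotations of duration $w$, which give errors at intensity $f(t)$ with a quadratic onset. A few strong static fields give errors at intensity $g(t)$, which starts linearly and saturates at time $w$. We choose the two so that

$$f(t)+g(t)=t\qquad\text{for all }t\ge0.$$

Only $O(nw)$ qubits carry a field, so their conserved polarization is lost in fluctuations of size $\sqrt n$. Appendix D balances this error against the visibility and the timing uncertainty of the clock.

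## V. The effect of one pulse layer

In situ data reveal the mean, over $H$, of the probability of an error. An echo also bounds its second moment. A hypercontractive inequality shows that a static ensemble can produce linear growth of low-weight errors only if this probability varies strongly between runs. The echo detects that variation with a sample size independent of $n$.

## VI. Conclusion and Outlook

Learning a dissipator and excluding a static explanation for it are different tasks. For local Pauli noise, the in situ restriction permits logarithmic cost for the first and forces polynomial cost for the second.

The imitating ensemble is nonlocal and heavy-tailed, and our bound on its error decreases slowly. It limits what data can prove without further assumptions, and is not proposed as a model of hardware. We have not determined the optimal query exponent, which lies between $1/14$ and $1$. It also remains open whether Result 3 extends to generators with a Hamiltonian part.

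## Appendix A: Notation and imported results

Schatten norms $\|A\|_p$ use the normalized trace, and $|A|_1$ is the sum of the moduli of the Pauli coefficients of $A$. We write $\mathrm{Ad}_U(\rho)=U\rho U^\dagger$ and $U_t=e^{-itH}$. We write $d_\diamond$ for half the diamond distance and $\mathrm{TV}$ for total variation distance.

For a channel $\Phi$ with Kraus operators $K$, set

$$\lambda_A=\operatorname{Re}\langle A,\Phi(A)\rangle,\qquad \chi_A=\sum_K|\langle A,K\rangle|^2=\mathbb E_Q\langle AQA^\dagger,\Phi(Q)\rangle, \tag{A1}$$

where $Q$ is a uniformly random Pauli string. The last equality follows from $\mathbb E_Q\,QXQ=\langle I,X\rangle I$.

To measure $\langle P,\Phi(Q)\rangle$, prepare a uniformly random state from a product eigenbasis of $Q$, apply $\Phi$, and measure $P$. The product of the two eigenvalues is a $\pm1$ variable with this mean. Hence, if $|A|_1\le1$, both $\lambda_A$ and $\chi_A$ have unbiased single-query estimators with values in $[-1,1]$.

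We use four standard results.

- **Pólya's criterion** [19]. An even continuous function that equals $1$ at zero, is convex on $[0,\infty)$ and tends to zero is the characteristic function of a symmetric law.
- **Stable laws** [20, Theorem 2.3.1]. Let $\psi(\omega)=|\omega|-\frac{2i}{\pi}\omega\ln|\omega|$. For every $h\in\mathbb R^d$ and finite measure $\sigma$ on the unit sphere, some random vector $E$ satisfies $\mathbb Ee^{-iu\cdot E}=\exp[-iu\cdot h-\int\psi(u\cdot v)\,d\sigma(v)]$.
- **Markov's polynomial inequality.** A polynomial $p$ of degree at most $r$ satisfies $\max_{[0,1]}|p'|\le2r^2\max_{[0,1]}|p|$.
- **Hypercontractivity** [18]. A Hermitian $A$ whose Pauli terms have weight at most $k$ satisfies $\|A\|_4\le3^{k/2}\|A\|_2$.

For local Pauli noise, constants may depend on $\eta$ and $\mathfrak d$, and $n$ is sufficiently large. Note that $3\eta n\le\Gamma\le|S|\le(\mathfrak d+1)n$.

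## Appendix B: Exact imitation

**Theorem 1.** *The semigroup $(e^{t\mathcal L})_{t\ge0}$ is a static ensemble if and only if, in some orthonormal basis,*

$$\mathcal L(|x\rangle\langle y|)=-\zeta_{xy}|x\rangle\langle y|,\qquad \zeta_{xy}=i(h_x-h_y)+\int\psi(v_x-v_y)\,d\sigma(v), \tag{B1}$$

*where $h\in\mathbb R^{2^n}$ and $\sigma$ is a finite measure on the unit sphere with $\int v\,d\sigma=0$.*

*Proof.* Given (B1), let $H$ be diagonal with the stable eigenvalue vector $E$ of Appendix A. Since $\psi(t\omega)=t\psi(\omega)-\frac{2i}{\pi}\omega t\ln t$ and $\int v\,d\sigma=0$, we get

$$\mathbb Ee^{-it(E_x-E_y)}=e^{-t\zeta_{xy}}\qquad(t\ge0), \tag{B2}$$

as required.

Conversely, suppose $\Phi_t=e^{t\mathcal L}$. The long-time average of $\mathrm{Ad}_{U_t}$ is the orthogonal projection $\Pi_H$ onto the commutant of $H$. By dominated convergence, $\Pi=\mathbb E\Pi_H$ is the long-time average of a bounded semigroup, so $\Pi^2=\Pi$. Therefore

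$$\mathbb E(\Pi_H-\Pi)^2=\Pi-\Pi^2=0.$$

Since $\Pi_H-\Pi$ is self-adjoint, it vanishes almost surely. Almost all $H$ thus have the same commutant and lie in its center, so they share an eigenbasis.

Subtract the trace, so that the eigenvalue vector $E$ has zero sum. Now (B2) holds for some numbers $\zeta_{xy}$. Each $E_x-E_y$ is therefore Cauchy or constant, and $\mathbb E|E|^\alpha<\infty$ for $0<\alpha<1$.

For $\operatorname{Re}z\ge0$, the integral $\int_0^\infty(1-e^{-tz})t^{-1-\alpha}dt$ equals $z^\alpha$ times a positive constant depending on $\alpha$. Applying this to (B2) gives

$$\zeta_{xy}^\alpha=\mathbb E\big(i(E_x-E_y)\big)^\alpha=\int|\omega|^\alpha(1+i\tau_\alpha\operatorname{sgn}\omega)\,d\sigma_\alpha(v). \tag{B3}$$

Here $\omega=v_x-v_y$ and $\tau_\alpha=\tan(\pi\alpha/2)$, and $\sigma_\alpha$ is the law of $E/|E|$ weighted by $\cos(\pi\alpha/2)|E|^\alpha$.

On unit vectors with zero sum, $\sum_{x,y}|v_x-v_y|^\alpha$ is bounded below uniformly in $\alpha$. The real part of (B3) therefore bounds the mass of $\sigma_\alpha$. Along some sequence $\alpha\to1$, these measures converge weakly to a measure $\sigma$. Uniformly for $|\omega|\le2$,

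$$\tau_\alpha\big(|\omega|^\alpha\operatorname{sgn}\omega-\omega\big)\longrightarrow-\tfrac2\pi\,\omega\ln|\omega|.$$

The imaginary part of (B3) now shows that the zero-sum vectors $\tau_\alpha\int v\,d\sigma_\alpha$ converge to some $h$, and that (B1) holds. Finally, $\tau_\alpha\to\infty$ forces $\int v\,d\sigma=0$. ∎

For Pauli noise, (B1) forces the jumps to be diagonal, hence commuting. Conversely, commuting jumps are imitated by $\sum_Pc_PP$, with independent Cauchy variables $c_P$ of scale $\gamma_P$.

Not all dephasing is static, because the rates $\operatorname{Re}\zeta_{xy}$ in (B1) obey the triangle inequality. The collective jump $Z_1+Z_2$ gives rates $2,2,8$ among the states $00,01,11$.

**Remark 1 (Exact imitation at short times).** Independent depolarizing noise with $\gamma_P=1$ contracts each Bloch vector by $e^{-4t}$. A field $\omega\,\hat u\cdot\vec\sigma$ with uniformly random direction contracts it by the Kubo–Toyabe factor $\frac13+\frac23\mathbb E\cos2\omega t$. By Pólya's criterion, we can arrange

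$$\mathbb E\cos2\omega t=\max\{0,\tfrac32e^{-4|t|}-\tfrac12\}.$$

Independent fields then reproduce the $n$-qubit channel exactly for $t\le\frac14\ln3$. The algorithm of [1] uses only times below $1/4$, so it returns the full dissipator on this device.

## Appendix C: Certification in situ

### 1. An inequality for all static ensembles

**Lemma 1.** *For every static ensemble, operator $A$, time $s\ge0$, and independent identically distributed times $t,t'$,*

$$\mathbb E\,\lambda_A(|t-t'|)\ge\chi_A(s).$$

*Proof.* Fix $H$ and let $\bar A=\mathbb E_t\,\mathrm{Ad}_{U_t}(A)$. Since $U_s$ commutes with $U_t$, we have $\langle\bar A,U_s\rangle=\langle A,U_s\rangle$. Since $\|U_s\|_2=1$, Cauchy–Schwarz gives

$$|\langle A,U_s\rangle|^2\le\|\bar A\|_2^2=\mathbb E_{t,t'}\operatorname{Re}\langle A,\mathrm{Ad}_{U_{|t-t'|}}(A)\rangle.$$

Average over $H$. ∎

### 2. General sparse generators

**Lemma 2.** *We have $\nu=0$ if and only if $G$ and all $L_j$ are diagonal in one orthonormal basis.*

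*Proof.* Direct expansion gives

$$\mathcal L^\dagger(X)=[X,G]+\sum_iL_i^\dagger[X,L_i], \tag{C1}$$

$$\mathcal L^\dagger(X^\dagger X)-\mathcal L^\dagger(X^\dagger)X-X^\dagger\mathcal L^\dagger(X)=\sum_i[X,L_i]^\dagger[X,L_i]. \tag{C2}$$

The "if" direction follows from (C1).

If $\nu=0$, then $\mathcal L^\dagger$ annihilates $G$, the $L_j$, their adjoints, and $\sum_jL_j^\dagger L_j=-G-G^\dagger$. Summing (C2) over $X=L_j$ gives $[L_j,L_i]=0$. Then (C1) gives $[L_j,G]=0$.

Triangularize this commuting family in an orthonormal basis. Each tuple of diagonal entries $(g_x,l_{1x},l_{2x},\dots)$ is a joint eigenvalue. Evaluating $\sum_jL_j^\dagger L_j=-G-G^\dagger$ on a corresponding joint eigenvector gives $\sum_j|l_{jx}|^2=-2\operatorname{Re}g_x$. Summing over $x$ yields

$$\sum_{j,x}|l_{jx}|^2=\sum_j\operatorname{tr}L_j^\dagger L_j.$$

Thus every $L_j$ is diagonal. So is $G+G^\dagger$, and hence so is the triangular matrix $G$. ∎

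The next lemma is an averaged form of the reverse use of endpoint differentiation in [2, 3].

**Lemma 3.** *Suppose $|F^{(l)}|\le\Lambda^l$ on $[0,1/\Lambda]$ for all $l\ge1$, and $|F'(0)|\ge\epsilon\Lambda$. Then the mean of $|F|$ on this interval is $\Omega(\epsilon/\log^4(2/\epsilon))$.*

*Proof.* Rescale to $\Lambda=1$. The Taylor polynomial $p$ of degree $r$ satisfies $|F-p|\le1/(r+1)!$. Markov's inequality gives $\max|p|\ge\epsilon/(2r^2)$. It also shows that $|p|$ is at least half its maximum on an interval of length $1/(4r^2)$. The mean of $|F|$ is therefore at least $\epsilon/(16r^4)-1/(r+1)!$. Take $r$ to be a large constant times $\log(2/\epsilon)$. ∎

**Theorem 2.** *If $\mathcal L$ is $M$-sparse and $\nu>0$, Problem 1 can be solved with $\widetilde O(M^8/\nu^2)$ in situ product Pauli queries.*

*Proof.* Let $B$ attain (3), and put $A=\mathcal L(B)/(2M)$. Then $A$ is traceless and $|A|_1\le1$. We show that $e^{t\mathcal L}$ violates Lemma 1 for this $A$.

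*Short times.* The function $\chi_A(t)$ is the expectation, in the Choi state, of an operator of norm at most one. Since $\|\mathcal L\|_\diamond\le2M$, its $l$th derivative is bounded by $(2M)^l$. The same bound holds for $\phi(t)=\langle A,e^{tG}\rangle$, because $\|G\|_\infty\le M$ and $e^{tG}$ is a contraction.

The Dyson series shows that $e^{t\mathcal L}-\mathrm{Ad}_{e^{tG}}$ is completely positive, a fact also used in [2]. Hence $\chi_A\ge|\phi|^2$. Since $A$ is traceless,

$$\chi_A'(0)+|\phi'(0)|^2=\sum_j|\langle A,L_j\rangle|^2+|\langle A,G\rangle|^2=\frac{\nu}{4M^2}.$$

One of the two terms is at least $\nu/(8M^2)$. Apply Lemma 3 to $\chi_A$ in the first case. In the second, apply it to $\phi$ and use Jensen's inequality. For $s$ uniform on $[0,1/(2M)]$, both cases give

$$\mathbb E\chi_A(s)\ge\Delta,\qquad\Delta=\widetilde\Omega(\nu/M^4).$$

*Long times.* Let $t,t'$ be uniform on $[0,T]$. Since $e^{u\mathcal L}(A)=(2M)^{-1}\frac{d}{du}e^{u\mathcal L}(B)$, integration by parts gives

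$$\mathbb E\lambda_A(|t-t'|)=\frac2{T^2}\int_0^T(T-u)\lambda_A(u)\,du=\frac1{MT^2}\int_0^T\operatorname{Re}\langle A,e^{u\mathcal L}(B)-B\rangle\,du\le\frac2{MT}.$$

The last step uses $|A|_1\le1$ and $|\langle P,e^{u\mathcal L}(B)\rangle|\le1$ for Paulis $P$.

Take $T=4/(M\Delta)$. The difference $\mathbb E\chi_A(s)-\mathbb E\lambda_A(|t-t'|)$ is then at least $\Delta/2$ for $\mathcal L$, and at most zero for every static ensemble. By Appendix A, $O(\Delta^{-2})$ queries estimate it to accuracy $\Delta/5$. ∎

### 3. Local Pauli noise

**Theorem 3.** *For local Pauli noise, Problem 1 can be solved with $O(n\log n)$ in situ product Pauli queries, each of duration $O(n\log n)$.*

*Proof.* Let $\Xi=\sum_i\chi_{Z_i}(1/\Gamma)$. Under $\mathcal L$, the event of exactly one jump gives

$$\Xi\ge c:=\frac{\eta}{e(\mathfrak d+1)}.$$

*Stage 1.* Draw a uniform Pauli $Q$ and write $Z_iQZ_i=\sigma_iQ$. Multiply the $\pm1$ estimator of $\langle Q,\Phi(Q)\rangle$ by $\sum_i\sigma_i$. By (A1), the result has mean $\Xi$. Its second moment is $n$, since the $\sigma_i$ are independent uniform signs. So $O(n)$ queries estimate $\Xi$ to within $c/4$, with probability $0.9$. Reject $\mathcal L$ if the estimate is below $3c/4$. It remains to detect ensembles with $\Xi\ge c/2$.

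*Stage 2.* Choose $\tau=O(\log n)$ so that, under $\mathcal L$, the error at every time $t\ge\tau$ is within total variation $n^{-2}$ of a uniform Pauli. The single-qubit jumps ensure that this is possible. Let $K=\lceil4n/c\rceil$.

Draw distinct $j,j'$ uniformly from $\{1,\dots,K\}$. Evolve a uniformly random computational basis state for time $|j-j'|\tau$, and measure in that basis. Let $Y$ be the number of unchanged bits minus the number of flipped bits. Summing Lemma 1 over $A=Z_i$ shows that a static ensemble satisfies

$$\frac nK+\Big(1-\frac1K\Big)\mathbb EY\ge\Xi\ge\frac c2,$$

so $\mathbb EY\ge c/4$.

Take $Cn\ln n$ samples, with $C$ a large constant, and set $y_0=\sqrt{6n\ln n}$. Reject if some $|Y|$ exceeds $y_0$, or if the sample mean exceeds $c/16$.

Under $\mathcal L$, each $Y$ is within total variation $n^{-2}$ of a sum of $n$ independent signs. The inequalities of Hoeffding and Chebyshev make rejection have probability $o(1)$.

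For a static ensemble, there are two cases. If $\Pr[|Y|>y_0]\ge c/(8n)$, such a sample occurs with high probability. Otherwise, since $|Y|\le n$, the variable $Y\mathbf 1_{|Y|\le y_0}$ has mean at least $c/8$ and variance at most $y_0^2$. Its sample mean exceeds $c/16$ with probability at least $0.9$, and then one of the two rejection rules applies. ∎

## Appendix D: Approximate imitation

**Theorem 4.** *Every local Pauli noise admits a static ensemble with*

$$\sup_{t\ge0}d_\diamond(\Phi_t,e^{t\mathcal L})=O(n^{-1/14}\log n).$$

*Every in situ protocol for Problem 1 needs $\Omega(n^{1/14}/\log n)$ queries.*

### 1. Overview of the proof

We construct the ensemble, describe its channel by a random bit string, and compare that string with the one generated by $\mathcal L$. The parameters are a duration $0<w\le1$, a clock rate $1\le b\le n^3$, and

$$\ell=\lceil6\log_2n\rceil,\qquad D=2^\ell.$$

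A random string $z\in\{0,1\}^S$ defines the channel that conjugates by $\prod_PP^{z_P}$. The distance $d_\diamond$ between two such channels is at most the total variation distance between the strings.

The channel $e^{t\mathcal L}$ corresponds to the product law $\mathsf B_t$, in which $z_P$ is the parity of a Poisson variable of mean $\gamma_Pt$. Two Poisson laws with means $\mu,\mu'$ have Bhattacharyya coefficient $\exp[-\frac12(\sqrt\mu-\sqrt{\mu'})^2]$. Multiplying over $P$ gives

$$\mathrm{TV}(\mathsf B_t,\mathsf B_{t'})\le\sqrt\Gamma\,\big|\sqrt t-\sqrt{t'}\big|. \tag{D1}$$

### 2. Splitting the noise

Define

$$\theta(u)=\frac\pi4\min\{1,\max\{0,u/w\}\},\qquad f(t)=2\int_{\mathbb R}\sin^2\big(\theta(u+t)-\theta(u)\big)\,du,$$

and let $g(t)=t-f(t)$.

**Lemma 4.** *We have $0\le g\le g_\infty:=(4/\pi-1)w$. There is a symmetric random frequency $\omega$ with $g(t)=2g_\infty\mathbb E\sin^2\omega t$ for all $t\ge0$. Moreover,*

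$$\big|\sqrt{f(t)}-\sqrt{f(t')}\big|\le2|t-t'|/\sqrt w. \tag{D2}$$

*Proof.* Let $\kappa=\pi/(4w)$. For $0\le t\le w$,

$$f(t)=2(w-t)\sin^2\kappa t+4\int_0^t\sin^2\kappa u\,du,\qquad f''(t)=4\kappa^2(w-t)\cos2\kappa t\ge0.$$

Also $f'(t)=1$ for $t\ge w$, and $f'$ is continuous at $w$. Thus $g$ is concave and nondecreasing, and equals $g(w)=g_\infty$ for $t\ge w$. By Pólya's criterion, $1-g(|t|)/g_\infty=\mathbb E\cos2\omega t$ for some symmetric $\omega$.

By the triangle inequality in $L^2(\mathbb R)$, the left side of (D2) is at most $\sqrt2\,\|\theta'\|_{L^2}|t-t'|$. Finally, $\|\theta'\|_{L^2}=\pi/(4\sqrt w)$. ∎

### 3. Construction of the ensemble

Sample $H$ as follows.

1. **Fields.** Draw a Poisson number, with mean $2g_\infty\Gamma=O(nw)$, of independent pairs $(P_a,\omega_a)$. Here $\Pr[P_a=P]=\gamma_P/\Gamma$, and $\omega_a$ independently has the law in Lemma 4.

2. **Clock qubits.** Draw $\ell$ independent uniform qubits. If any two of these qubits or field supports overlap, set $H=0$ and stop. Otherwise, call $P\in S$ *free* if its support avoids all of them.

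3. **Kicks.** For each free $P$, draw start times $u\in[-w,D]$ from a Poisson process of rate $2\gamma_P$. Give each kick an independent uniform sign $\epsilon$. With later start times on the left, set
$$V(\xi)=\prod_{(u,P,\epsilon)}e^{-i\epsilon\,\theta(\xi-u)P}.$$

4. **Clock.** Draw $1/\delta$ uniformly from $[b,2b]$, and a uniform Clifford unitary $C$ on the clock qubits. Label the clock basis by $x=0,\dots,D-1$. Let $\hat p$ have eigenvalue $2\pi k/(D\delta)$ on $D^{-1/2}\sum_xe^{2\pi ikx/D}|x\rangle$, for $k=0,\dots,D-1$.

With $V=\sum_x|x\rangle\langle x|\otimes V(x\delta)$, put

$$H=\sum_a\omega_aP_a+CV\hat p\,V^\dagger C^\dagger. \tag{D3}$$

The summands act on disjoint sets of qubits.

The clock propagator depends only on the displacement $j$ modulo $D$:

$$K_t(j)=\langle x+j|e^{-it\hat p}|x\rangle=\frac1D\sum_{k=0}^{D-1}e^{2\pi ik(j-t/\delta)/D}.$$

Given $\delta$, let $(x,y)\in\{0,\dots,D-1\}^2$ have probability $|K_t(y-x)|^2/D$. Write $t^*=|y-x|\delta$ for the time elapsed on the clock.

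**Lemma 5.** *For every $t\ge0$, we have $\Pr[x\ne y]\le(2\pi bt)^2$ and*

$$\mathbb E\,\mathrm{TV}(\mathsf B_{f(t^*)},\mathsf B_{f(t)})=O\Big(\frac\ell b\sqrt{\frac nw}+\frac1n\Big).$$

*Proof.* For independent uniform eigenvalues $p,p'$ of $\hat p$,

$$1-|K_t(0)|^2=\mathbb E[1-\cos t(p-p')]\le t^2\operatorname{Var}p\le(\pi t/\delta)^2.$$

This proves the first claim.

Let $j$ be the integer representative of $y-x$ modulo $D$ nearest to $t/\delta$. Summing the geometric series gives $|K_t(j)|\le\min\{1,1/(2|j-t/\delta|)\}$. Hence

$$\mathbb E|j-t/\delta|=O(\ell),\qquad\Pr[|j-t/\delta|>r]=O(1/r).$$

Suppose $t\le4n$. Except with probability $\mathbb E|j|/D=O(1/n)$, we have $y=x+j$ as integers. Then $|t^*-t|\le\delta|j-t/\delta|$, and (D1) and (D2) give the claim.

Suppose $t>4n$. The variable $t/\delta$ is uniform on $[tb,2tb]$, with $tb>4nb$. This interval can come within $4nb$ of a multiple of $D$ only if $tb\ge D/4$. It then comes that close to $O(tb/D)$ multiples. So $t/\delta$ lies within $4nb$ of $D\mathbb Z$ with probability $O(nb/D)=O(1/n)$.

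Except with probability $O(1/n)$, the integer $j$ is therefore at distance at least $2nb$ from $D\mathbb Z$. This gives $t^*\ge n$, so $f(t)$ and $f(t^*)$ are both at least $n-1$. Both laws are then within $|S|e^{-2\eta(n-1)}$ of uniform. ∎

### 4. Reduction to a random string

Let $\mathcal N(P)\subseteq S$ consist of the jumps overlapping $P$, including $P$ itself. For $\beta\in\{0,1\}$, let $O_{P,\beta}$ set $z_P=\beta$ and set all other bits in $\mathcal N(P)$ to zero. Consider this procedure.

- **(i)** Draw $(\delta,x,y)$, and then $z\sim\mathsf B_{f(t^*)}$.
- **(ii)** Draw the fields. For each, apply $O_{P_a,\beta}$ with $\Pr[\beta=1]=\sin^2\omega_at$.
- **(iii)** Repeat $\ell$ times: apply $O_{Q,\beta}$, with $Q$ a uniform single-qubit Pauli. Take $\beta=0$ if $x=y$, and $\Pr[\beta=1]=3/4$ otherwise.

**Lemma 6.** *The channel of the resulting string is within $d_\diamond=O((nw+\ell)^2/n)$ of $\Phi_t$.*

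*Proof.* Identify the qubits chosen in (iii) with the clock qubits. Any given pair of fields or clock qubits overlaps with probability $O(1/n)$. So step 2 stops with probability $O((nw+\ell)^2/n)$. Fix nonoverlapping positions from now on.

Because $\omega_a$ is symmetric, field $a$ on average applies $P_a$ with probability $\mathbb E\sin^2\omega_at$, and otherwise does nothing.

Next, expand in the Pauli strings $R$ of the clock:

$$Ve^{-it\hat p}V^\dagger=\sum_{x,y}K_t(y-x)|y\rangle\langle x|\otimes V_{yx}=\sum_RR\otimes B_R,\qquad V_{yx}:=V(y\delta)V(x\delta)^\dagger.$$

Since $V_{xx}=I$, we have $B_I=K_t(0)I$. Parseval's identity then gives

$$\sum_{R\ne I}\mathrm{Ad}_{B_R}=\frac1D\sum_{x\ne y}|K_t(y-x)|^2\,\mathrm{Ad}_{V_{yx}}.$$

Averaging over $C$ removes the cross terms between different $R$, and replaces each $R\ne I$ by a uniform nonidentity Pauli. The averaged channel thus has an exact description. Draw $(x,y)$ and apply $V_{yx}$. If $x\ne y$, also apply a uniform nonidentity Pauli to the clock. Allowing the identity there, as in (iii), costs at most $4^{-\ell}$.

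Suppose $x<y$; the case $y<x$ follows by taking adjoints. Kicks that start before $x\delta-w$ cancel in $V_{yx}$. Among kicks that start in $(x\delta-w,x\delta)$, the expected number of overlapping pairs is $O(nw^2)$. If there is no such pair, these kicks commute, and

$$V_{yx}=\prod_{(u,P,\epsilon)}e^{-i\epsilon\alpha_uP},\qquad\alpha_u=\theta(y\delta-u)-\theta(x\delta-u).$$

Using this formula in all cases costs $O(nw^2)$.

Averaging the independent signs turns each factor into the channel that applies $P$ with probability $\sin^2\alpha_u$. By Poisson thinning, each free $P$ is applied an independent Poisson number of times, with mean $\gamma_Pf(t^*)$.

This agrees with (i) on the free jumps. Steps (ii) and (iii) erase exactly the other bits, and insert the errors of the fields and the clock. None erases a bit inserted by another, because their supports are disjoint. ∎

### 5. Concealing a random local change

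Let $F_{P,\beta}$ add $\beta$ to $z_P$ modulo 2. Let $O_\beta$ and $F_\beta$ be the Markov kernels obtained by drawing $P$ from a law $\pi$ on $S$ with $\max_P\pi_P=O(1/n)$. The following is a second-moment estimate of the kind used in sparse mixture detection.

**Lemma 7.** *Uniformly in $t$, with $q=\min\{t,1/2\}$,*

$$\mathrm{TV}(O_\beta\mathsf B_t,F_\beta\mathsf B_t)=O(n^{-1/2}),\qquad\mathrm{TV}(F_1\mathsf B_t,\mathsf B_t)=O\big((nq)^{-1/2}\big).$$

*Proof.* At $t=0$, the first distance is zero and the second bound is vacuous. For $t>0$, each bit equals one with probability $q_P=\frac12(1-e^{-2\gamma_Pt})\in[\eta q/2,q]$.

Suppose $\xi_P$ has mean zero under $\mathsf B_t$ and depends only on the bits in $\mathcal N(P)$. It is independent of all but $(\mathfrak d+1)^2$ of the variables $\xi_Q$. Bounding the variance gives

$$\mathbb E\Big|\sum_P\pi_P\xi_P\Big|\le O(n^{-1/2})\max_P(\mathbb E\xi_P^2)^{1/2}. \tag{D4}$$

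For the first claim, let $\xi_P$ be the density of $O_{P,\beta}\mathsf B_t-F_{P,\beta}\mathsf B_t$ relative to $\mathsf B_t$. A pattern $u$ on $\mathcal N(P)$ with $|u|$ ones has probability $p(u)=\Theta(q^{|u|})$. Let $e$ be the pattern written by $O_{P,\beta}$. Then

$$\mathbb E\xi_P^2=\frac{(1-p(0))^2}{p(e)}+\sum_{u\ne0}\frac{p(u)^2}{p(u\oplus e)}=O(1).$$

Indeed, $1-p(0)=O(q)$ and $p(e)=\Omega(q)$, while $|u\oplus e|\le2|u|$ for $u\ne0$.

For the second claim, let $\xi_P$ be the density of $F_{P,1}\mathsf B_t-\mathsf B_t$. Then

$$\mathbb E\xi_P^2=\frac{(1-2q_P)^2}{q_P(1-q_P)}=O(1/q).$$

Both claims follow from (D4). ∎

### 6. Proof of Theorem 4

Condition on $(\delta,x,y)$, so that (ii) and (iii) are fixed Markov kernels. Such kernels contract total variation. We may therefore replace the law in (i) by $\mathsf B_{f(t)}$, at the average cost given by Lemma 5.

*The fields.* Put $\mu=2g_\infty\Gamma$. Step (ii) is the kernel $e^{\mu(\bar O-1)}$. Here $\bar O$ averages $O_{P,\beta}$ over $\pi_P=\gamma_P/\Gamma$ and $\Pr[\beta=1]=g(t)/(2g_\infty)$. Define $\bar F$ in the same way. Poisson thinning gives

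$$e^{u\mu(\bar F-1)}\mathsf B_{f(t)}=\mathsf B_{f(t)+ug(t)},$$

which equals $\mathsf B_t$ at $u=1$. By Duhamel's formula,

$$e^{\mu(\bar O-1)}\mathsf B_{f(t)}-\mathsf B_t=\mu\int_0^1e^{(1-u)\mu(\bar O-1)}(\bar O-\bar F)\,\mathsf B_{f(t)+ug(t)}\,du.$$

By Lemma 7, the law after (ii) is within $O(\mu/\sqrt n)=O(w\sqrt n)$ of $\mathsf B_t$.

*The clock.* Each of the $\ell$ kernels in (iii) moves $\mathsf B_t$ by $O(n^{-1/2})$ if $x=y$, and by $O((nq)^{-1/2})$ otherwise. By Lemma 5, their average total cost is

$$O\Big(\frac\ell{\sqrt n}+\frac{\ell\min\{1,(2\pi bt)^2\}}{\sqrt{nq}}\Big)=O\Big(\ell\sqrt{\frac bn}\Big).$$

Adding the error from Lemma 6, we obtain, uniformly in $t$,

$$d_\diamond(\Phi_t,e^{t\mathcal L})=O\Big(\frac{(nw+\ell)^2}{n}+\frac\ell b\sqrt{\frac nw}+w\sqrt n+\ell\sqrt{\frac bn}\Big). \tag{D5}$$

The choice $w=n^{-4/7}$ and $b=n^{6/7}$ makes this $O(n^{-1/14}\log n)$.

Finally, consider a protocol with $m$ queries at adaptively chosen times, with arbitrary ancillas and quantum memory. Replace its queries one at a time. Its acceptance probabilities on the two devices differ by at most $m\sup_td_\diamond(\Phi_t,e^{t\mathcal L})$. Solving Problem 1 requires a difference of at least $1/3$, which gives the query bound. ∎

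**Remark 2 (Few-qubit measurements).** For $w=n^{-2}$ and $b=n^3$, the first three terms of (D5) are $O(\log^2n/n)$. Step (iii) changes the error on a fixed set of $k$ qubits with probability $O(k\ell/n)$. This ensemble therefore matches every $k$-qubit output marginal to trace distance $O((k+\log n)\log n/n)$, for all inputs and times.

## Appendix E: Certification with one pulse layer

An *echo experiment* draws a uniform Pauli $Q$, applies it, evolves for time $s$, applies $Q$ again, and evolves for time $s$. The first $Q$ is part of the state preparation. A static device keeps the same $H$ throughout the run, so its averaged channel is

$$\Psi_s=\mathbb E_{H,Q}\,\mathrm{Ad}_{U_sQU_sQ}.$$

Pauli noise commutes with $\mathrm{Ad}_Q$, so its echo channel is $e^{2s\mathcal L}$.

For a channel $\Phi$, let $\mathsf e(\Phi)=1-\chi_I$. Let $\mathsf r(\Phi)$ be the sum of $\chi_P$ over Paulis of weight greater than $k$.

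**Lemma 8.** *Every static ensemble satisfies*

$$4\mathsf e(\Phi_s)-\mathsf e(\Phi_{2s})\le64\cdot9^k\big(2\mathsf e(\Phi_s)-\mathsf e(\Psi_s)\big)+256\,\mathsf r(\Phi_s). \tag{E1}$$

*Proof.* Fix $H$, and write $U_s=\sum_Pu_PP$ and $W=U_s-u_II$. Let $X(t)=1-|\langle I,U_t\rangle|^2$, so that $X(s)=\|W\|_2^2$.

Let $z,z'$ be independent uniform eigenvalues of $U_s$, and put $z\bar z'=e^{i\alpha}$. Then $X(s)=\mathbb E(1-\cos\alpha)$ and $X(2s)=\mathbb E(1-\cos2\alpha)$. Hence

$$4X(s)-X(2s)=2\,\mathbb E(1-\cos\alpha)^2=\tfrac12\mathbb E|z-z'|^4\le8\|W\|_4^4.$$

Split $W=W_\le+W_>$ at Pauli weight $k$. Since $\|W\|_\infty\le2$, Hölder's inequality gives

$$\|W\|_4^2=\|W^\dagger W\|_2\le\|W\|_4\|W_\le\|_4+2\|W_>\|_2.$$

It follows that $\|W\|_4^2\le\|W_\le\|_4^2+4\|W_>\|_2$, and so $\|W\|_4^4\le2\|W_\le\|_4^4+32\|W_>\|_2^2$.

Hypercontractivity, applied to the Hermitian and anti-Hermitian parts of $W_\le$, gives $\|W_\le\|_4^4\le4\cdot9^kX(s)^2$. Therefore

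$$4X(s)-X(2s)\le64\cdot9^kX(s)^2+256\|W_>\|_2^2. \tag{E2}$$

Orthogonality of the commutation signs gives

$$\mathbb E_Q|\langle I,U_sQU_sQ\rangle|^2=\sum_P|u_P|^4\ge(1-X(s))^2.$$

Thus $\mathbb E_HX(s)^2\le2\mathsf e(\Phi_s)-\mathsf e(\Psi_s)$. Averaging (E2) over $H$ proves (E1). ∎

**Theorem 5.** *For Pauli noise with jumps of weight at most $k$, Problem 1 can be solved with $2^{O(k)}$ product Pauli experiments, each either an in situ query or an echo experiment.*

*Proof.* We use the experiment of Flammia and O'Donnell [17]. Prepare each qubit in a uniformly random Pauli eigenstate, measure it in the same basis, and count the number $J$ of flipped outcomes. The random preparation signs twirl the channel. So $J$ is distributed as follows: draw $P$ with probability $\chi_P$, and flip each qubit of its support with probability $2/3$. Consequently,

$$\chi_I=\mathbb E(-1/2)^J,\qquad\Pr[J>k]\le\mathsf r\le(3/2)^{k+1}\Pr[J>k].$$

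Replace $\mathsf r$ in (E1) by this upper bound. The inequality remains valid for all static ensembles.

Take $s=\epsilon/\Gamma$. Under $\mathcal L$, the number of jumps by time $s$ is Poisson with mean $\epsilon$, so

$$\mathsf e(e^{s\mathcal L})=\epsilon+O(\epsilon^2),\qquad\mathsf e(e^{2s\mathcal L})=2\epsilon+O(\epsilon^2),\qquad\mathsf r(e^{s\mathcal L})\le\epsilon^2/2.$$

The left side of the modified inequality is then $2\epsilon+O(\epsilon^2)$, and the right side is $O(9^k\epsilon^2)$. For $\epsilon=c\,9^{-k}$ with a small absolute constant $c$, it is violated by at least $\epsilon$.

Each side is estimated by variables of size $O(9^k)$. Hence $O(9^{2k}/\epsilon^2)=2^{O(k)}$ experiments detect the violation. ∎

For local Pauli noise, a jump of weight $k$ overlaps $3k$ single-qubit jumps. Thus $k\le(\mathfrak d+1)/3$, and the number of experiments is independent of $n$.
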